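\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Stacked Grenander and rearrangement estimators:\\
a short proof of consistency and of the $\sqrt n$-rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pastukhov proved that the stacked Grenander and rearrangement estimators of a
discrete distribution are strongly consistent and converge at rate $\sqrt n$,
whether or not the distribution is monotone. We give a short proof, based on a
deterministic inequality: for every sample of size $n\ge2$, both estimators lie
within $\ell_2$-distance $(n-1)^{-1/2}$ of the empirical estimator. The same
inequality yields his asymptotic normality theorem and bounds the squared
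$\ell_2$-risk by $4/(n-1)$, uniformly over all distributions.
\end{abstract}

\tableofcontents

\section{Introduction}

This note concerns the estimation of a probability mass function (p.m.f.) that
is suspected, but not known, to be decreasing. For a decreasing p.m.f., the
Grenander and rearrangement estimators were analysed by Jankowski and Wellner
\cite{JW}. Convex combinations of the empirical estimator with a fixed p.m.f.
are older, cf.\ \cite{FH}, and Stone \cite{Stone} chose their weight by
cross-validation. Later, Ouyang, Li and Racine \cite{OLR} studied least-squares
cross-validation for discrete kernel estimators.

In the paper \cite{P}, Pastukhov joined these two lines of work. He mixed the
empirical estimator with either monotone estimator and selected the weight by
the criterion of \cite{OLR}. His main result is that the mixture is strongly
consistent with $\sqrt n$-rate for every p.m.f.\ \cite[Theorems 3 and 4]{P}. He
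also gave conditions for asymptotic normality \cite[Theorem 5]{P}.

The proof in \cite{P} has two cases. For a decreasing p.m.f.\ it relies on
\cite{JW}. For any other p.m.f.\ it finds the limits of the monotone
estimators, and then shows that certain vectors of leave-one-out estimates have
the same limits, first pointwise and then in $\ell_1$
\cite[Lemma 1 and Theorem 2]{P}. The subsequent paper \cite{P2}, which uses
other cross-validation criteria, builds on the same convergence theorem. We
know of no other proof.

Here we compare the mixture directly with the empirical estimator, for a fixed
sample. We need no limit of a monotone or leave-one-out estimator, no formula
for the weight and no algorithm for isotonic regression. The two estimators are
treated together. Consistency in every $\ell_k$, and the rate for $k\ge2$,
follow without any distinction of cases.

One ingredient is due to Pastukhov. The inequality in \eqref{loo} below is in
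substance \cite[Lemma 2]{P}, and an upper bound of order $1/n$ for the
coefficient $b_n$ appears in the proof of \cite[Theorem 4]{P}. We prove both
afresh. In \cite{P} this bound enters after consistency has been established,
and it is divided by a quantity that stays away from zero only when the p.m.f.\
is not decreasing. Our observation is that, without the division, it controls
the distance to the empirical estimator for every sample. For the
$\ell_1$-rate we also borrow an argument of Crandall and Tartar \cite{CT}.

Section \ref{notation} defines the estimators, and Section \ref{selection}
proves the deterministic inequality. Section \ref{properties} deduces the three
theorems of \cite{P} mentioned above. Section \ref{discussion} comments on
other constraints, and the Appendix verifies the standard properties of sorting
and projection that we use.

\section{Statement of the problem and notation}\label{notation}

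Sequences are indexed by $\mathbb N=\{0,1,\dots\}$, and ``decreasing'' is meant
in the weak sense. Inequalities, minima $u\wedge v$ and maxima $u\vee v$ are
taken coordinatewise. The $j$th unit vector is $\delta^{[j]}$. Recall that the
$\ell_k$-norm $\|u\|_k$ decreases as $k\in[1,\infty]$ grows, and that any two
p.m.f.s $q$ and $p$ satisfy
\begin{equation}\label{overlap}
\|q-p\|_1=2-2\sum_j (q_j\wedge p_j).
\end{equation}

Let $z_1,\dots,z_n$, with $n\ge2$, be independent draws from a p.m.f.\ $p$ on
$\mathbb N$. Write $x_j=\#\{i:z_i=j\}$ for the counts, $t_n=\max_i z_i$ for the
largest observation, and $\hat p_n=x/n$ for the empirical estimator.

Throughout, $T$ is one of two maps on nonnegative, finitely supported
sequences: sorting into decreasing order, or $\ell_2$-projection onto the cone
$\mathcal F=\{f\in\ell_2:f_0\ge f_1\ge\cdots\}$. Then $\hat h_n=T\hat p_n$ is
the rearrangement estimator or the Grenander estimator, respectively. The
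following standard facts are proved in the Appendix.

\begin{lemma}\label{basic}
Let $u,v\ge0$ vanish beyond an index $t$.
\begin{enumerate}
\item[(i)] $Tu$ is nonnegative and decreasing, and vanishes beyond $t$. If $u$
is decreasing, then $Tu=u$. For $c>0$ we have $T(cu)=c\,Tu$.
\item[(ii)] $\sum_j(Tu)_j=\sum_ju_j$ and $\|Tu\|_2\le\|u\|_2$.
\item[(iii)] If $u\le v$, then $Tu\le Tv$.
\end{enumerate}
\end{lemma}

In particular, $\hat h_n$ is a p.m.f. If $x_j>0$, deleting one observation
equal to $j$ gives
\[
\hat p_n^{\setminus j}=\frac{x-\delta^{[j]}}{n-1},\qquad
\hat h_n^{\setminus j}=T\hat p_n^{\setminus j}.
\]
The cross-validation criterion of \cite{P} is
\[
CV(\beta)=\big\|\beta\hat h_n+(1-\beta)\hat p_n\big\|_2^2
-2\sum_{j:\,x_j>0}\hat p_{n,j}
\Big(\beta\hat h^{\setminus j}_{n,j}+(1-\beta)\hat p^{\setminus j}_{n,j}\Big),
\]
and the \emph{stacked estimator} is the p.m.f.
\[
\hat\phi_n=\hat\beta_n\hat h_n+(1-\hat\beta_n)\hat p_n,\qquad
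\hat\beta_n=\operatorname*{argmin}_{0\le\beta\le1}CV(\beta).
\]
When $\hat h_n=\hat p_n$ the weight is irrelevant, and, as in \cite{P}, we put
$\hat\beta_n=0$. Every statement below holds for both choices of $T$.

\section{A bound for the data-driven mixture parameter}\label{selection}

\begin{theorem}\label{key}
For every sample of size $n\ge2$,
\[
\|\hat\phi_n-\hat p_n\|_2^2\;\le\;\hat\beta_n\|\hat h_n-\hat p_n\|_2^2
\;\le\;\frac1{n-1}.
\]
\end{theorem}

\begin{proof}
Put $d=\hat h_n-\hat p_n$ and
$d^{\setminus j}=\hat h_n^{\setminus j}-\hat p_n^{\setminus j}$. The first
inequality holds because $\hat\phi_n-\hat p_n=\hat\beta_nd$ and
$\hat\beta_n^2\le\hat\beta_n$. For the second we may assume $\hat\beta_n>0$.
Expanding the square gives
\[
CV(\beta)=CV(0)+\beta^2\|d\|_2^2-2\beta b_n,\qquad
b_n=\sum_{j:\,x_j>0}\hat p_{n,j}\big(d_j^{\setminus j}-d_j\big).
\]
At a minimiser in $(0,1]$ the derivative of $CV$ is at most zero, so
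$\hat\beta_n\|d\|_2^2\le b_n$. Since $T$ is homogeneous and preserves order,
\begin{equation}\label{loo}
(n-1)d_j^{\setminus j}=\big(T(x-\delta^{[j]})\big)_j-x_j+1
\le(Tx)_j-x_j+1=nd_j+1.
\end{equation}
Subtract $(n-1)d_j$, multiply by $\hat p_{n,j}$ and sum over $j$ to get
\[
(n-1)b_n\le1+\langle\hat p_n,d\rangle
=1+\langle\hat p_n,\hat h_n\rangle-\|\hat p_n\|_2^2\le1.
\]
The last step uses the Cauchy--Schwarz inequality and
$\|\hat h_n\|_2\le\|\hat p_n\|_2$.
\end{proof}

\begin{corollary}\label{ascent}
If $p$ is not decreasing, then $\|\hat\phi_n-\hat p_n\|_1=O(1/n)$ almost surely.
\end{corollary}

\begin{proof}
Choose $i$ with $p_{i+1}>p_i$. Since $\hat h_{n,i+1}\le\hat h_{n,i}$,
\[
2\|\hat h_n-\hat p_n\|_2\;\ge\;\hat p_{n,i+1}-\hat p_{n,i}
\;\longrightarrow\;p_{i+1}-p_i>0\quad\text{a.s.}
\]
Hence $\hat\beta_n=O(1/n)$ a.s.\ by Theorem \ref{key}. It remains to note that
$\|\hat\phi_n-\hat p_n\|_1\le2\hat\beta_n$.
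\end{proof}

\section{Theoretical properties of the estimators}\label{properties}

Theorems \ref{consistency}, \ref{rate} and \ref{normal} below contain Theorems
3, 4 and 5 of \cite{P}, respectively.

\subsection{Consistency}

\begin{theorem}\label{consistency}
For every p.m.f.\ $p$ and every $1\le k\le\infty$, we have
$\|\hat\phi_n-p\|_k\to0$ almost surely.
\end{theorem}

\begin{proof}
By Theorem \ref{key} and the strong law of large numbers, almost surely
$\hat\phi_{n,j}\to p_j$ for all $j$. Dominated convergence in \eqref{overlap},
which is Scheff\'e's argument \cite{Sch}, then gives
$\|\hat\phi_n-p\|_k\le\|\hat\phi_n-p\|_1\to0$.
\end{proof}

\subsection{Rate of convergence}

\begin{theorem}\label{rate}
For every p.m.f.\ $p$, every $n\ge2$ and every $2\le k\le\infty$,
\begin{equation}\label{risk}
\mathbb E\|\hat\phi_n-p\|_k^2\le\frac4{n-1},
\end{equation}
and so $\sqrt n\,\|\hat\phi_n-p\|_k=O_p(1)$. If $\sum_j\sqrt{p_j}<\infty$, then
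also $\sqrt n\,\|\hat\phi_n-p\|_1=O_p(1)$.
\end{theorem}

\begin{proof}
Since $x_j$ is binomial, $\mathbb E(\hat p_{n,j}-p_j)^2\le p_j/n$. Therefore
\begin{equation}\label{empirical}
\mathbb E\|\hat p_n-p\|_2^2\le\frac1n,\qquad
\mathbb E\|\hat p_n-p\|_1\le\frac1{\sqrt n}\sum_j\sqrt{p_j}.
\end{equation}
As $\|\hat\phi_n-p\|_k^2\le2\|\hat\phi_n-\hat p_n\|_2^2+2\|\hat p_n-p\|_2^2$,
the first bound and Theorem \ref{key} give \eqref{risk}.

We turn to $\ell_1$. If $p$ is not decreasing, the claim follows from Corollary
\ref{ascent} and \eqref{empirical}. If $p$ is decreasing, we argue as in
\cite{CT}. The sequence $u=\hat p_n\wedge p$ lies below $\hat p_n$ and below
the decreasing sequence $p\,1_{[0,t_n]}$. By Lemma \ref{basic},
$Tu\le\hat h_n\wedge p$, and thus
\[
\sum_j(\hat p_{n,j}\wedge p_j)=\sum_j(Tu)_j\le\sum_j(\hat h_{n,j}\wedge p_j).
\]
By \eqref{overlap} this says that $\|\hat h_n-p\|_1\le\|\hat p_n-p\|_1$, which
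recovers the $\ell_1$ case of \cite[Theorem 2.1]{JW}. By convexity of the norm,
$\|\hat\phi_n-p\|_1\le\|\hat p_n-p\|_1$, and \eqref{empirical} applies again.
\end{proof}

\begin{remark}
In \cite[Theorem 4]{P} the first range is written as $1<k\le\infty$. The norms
are defined there only for integer $k$ and $k=\infty$, so Theorem \ref{rate}
covers the whole range. For real $k\in(1,2)$ the assertion would be false
without a tail condition. Indeed, take $1<\alpha<2/k$, $p_0=0$ and
$p_j=cj^{-\alpha}$ for $j\ge1$. Since $n\hat p_{n,j}$ is an integer,
$|\hat p_{n,j}-p_j|\ge p_j$ whenever $p_j\le1/(2n)$. Summing over these $j$
gives $\|\hat p_n-p\|_k^k\ge c'n^{1/\alpha-k}$ for some $c'>0$. Hence
$\sqrt n\,\|\hat p_n-p\|_k\to\infty$, and by Corollary \ref{ascent} the same
holds almost surely for $\hat\phi_n$.
\end{remark}

\subsection{Asymptotic distribution}

Let $Y$ be the centred Gaussian element of $\ell_2$ with
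$\operatorname{Cov}(Y_i,Y_j)=p_i1\{i=j\}-p_ip_j$. For every p.m.f.\ $p$,
\begin{equation}\label{clt}
\sqrt n\,(\hat p_n-p)\stackrel{d}{\longrightarrow}Y\quad\text{in }\ell_2 .
\end{equation}
This is the central limit theorem in Hilbert space for the bounded i.i.d.\
vectors $\delta^{[z_i]}$, cf.\ \cite[Theorem 3.1]{JW}.

\begin{theorem}\label{normal}
Suppose that $p$ is not decreasing, or that its support is a finite set
$\{0,\dots,s\}$ and $p_0>\dots>p_s$. Then
$\sqrt n\,(\hat\phi_n-p)\stackrel{d}{\longrightarrow}Y$ in $\ell_2$.
\end{theorem}

\begin{proof}
By \eqref{clt} and Slutsky's lemma, it suffices to show that
$\sqrt n\,\|\hat\phi_n-\hat p_n\|_2\to0$ a.s. In the first case this follows
from Corollary \ref{ascent}. In the second case the strong law shows that,
almost surely, $\hat p_n$ is decreasing for all large $n$. For such $n$ we have
$\hat\phi_n=\hat h_n=\hat p_n$.
\end{proof}

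\section{Conclusion and discussion}\label{discussion}

Cross-validation never moves the empirical estimator by more than
$(n-1)^{-1/2}$ in $\ell_2$. This alone accounts for consistency and for the
rate in $\ell_k$, $k\ge2$. It also gives the finite-sample bound \eqref{risk},
which is uniform in $p$, whereas the rate in \cite{P} is stated for a fixed
$p$. The shape of $p$ enters our proof only for the $\ell_1$-rate and the limit
law. We do not address the limit law for a decreasing p.m.f.\ with flat
stretches, which was left open in \cite{P}.

The method also applies to other constraints, a direction proposed in \cite{P}.
Let $T$ be any map from finitely supported p.m.f.s to p.m.f.s that is
$L$-Lipschitz in $\ell_2$, such as the projection onto a nonempty
$\ell_2$-closed convex set of p.m.f.s. Since
$\hat p_n^{\setminus j}-\hat p_n=(\hat p_n-\delta^{[j]})/(n-1)$, in the proof of
Theorem \ref{key} we have
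\[
b_n\le\max_{j:\,x_j>0}\|d^{\setminus j}-d\|_2\le\frac{\sqrt2\,(1+L)}{n-1}.
\]
Thus Theorem \ref{key}, Theorem \ref{consistency} and \eqref{risk} remain true
for such $T$, with constants depending only on $L$.

\section{Appendix}

The facts in Lemma \ref{basic} are classical, cf.\ \cite{RWD} for isotonic
regression. The proof of (iii) below is the usual comparison argument for
variational inequalities.

\begin{proof}[Proof of Lemma \ref{basic}]
For sorting, (i) and (ii) are immediate, and (iii) follows from
$(Tu)_j=\max_{|S|=j+1}\min_{i\in S}u_i$.

Now let $T$ be the projection and put $f=Tu$. The projection onto a closed
convex cone in a Hilbert space fixes the cone, is positively homogeneous, does
not increase the norm, and satisfies
\begin{equation}\label{variational}
\langle u-f,\,f'-f\rangle\le0\quad\text{for all }f'\in\mathcal F.
\end{equation}
Elements of $\mathcal F$ decrease to zero, so $f\ge0$. For any real $c$, the
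sequence $(f+c)_+1_{[0,t]}$ belongs to $\mathcal F$. Since $u\ge0$, it follows
that
\[
\|u-f\|_2^2\le\sum_{j\le t}\big(u_j-(f_j+c)_+\big)^2
\le\sum_{j\le t}(u_j-f_j-c)^2 .
\]
Taking $c=0$ shows that $f$ vanishes beyond $t$. The right-hand side is then
minimal at $c=0$, so $\sum_jf_j=\sum_ju_j$. This proves (i) and (ii).

For (iii), put $g=Tv$ and $w=(f-g)_+$. Both $f-w=f\wedge g$ and $g+w=f\vee g$
belong to $\mathcal F$. Hence \eqref{variational}, applied to $u$ and to $v$,
gives $\langle f-u,w\rangle\le0$ and $\langle v-g,w\rangle\le0$. Adding these,
\[
\|w\|_2^2=\langle f-g,w\rangle\le\langle u-v,w\rangle\le0 .
\]
So $w=0$, that is, $f\le g$.
\end{proof}

\end{document}
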